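# Which Causal Graphs Allow the Search for Actual Causes? A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying Halpern–Pearl actual causes is intractable in general, so recent algorithms exploit the causal graph of the system. We determine on which graphs this can succeed. Unless FPT = W[1], causes can be verified in polynomial time on a recursively enumerable class of causal graphs if and only if its moral graphs have bounded treewidth. The same condition characterizes fixed-parameter identification of the full set of causes. Under a non-uniform hypothesis, every graph of large treewidth is hard even with domains of constant size, and even when a very poor approximation of the set of causes is accepted. These results follow from a new structure theorem for acyclic digraphs with a single sink. Our algorithms need only an oracle for the outcome. For fixed width and domain size, they list all causes with polynomial delay. This delay is doubly exponential in the treewidth, which we show is necessary under the Exponential Time Hypothesis, although a smallest cause can be found in single-exponential time.

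## 1 Introduction

An explanation of a particular outcome should name the facts that produced it. The Halpern–Pearl (HP) definition makes this precise, but even recognizing a cause with one variable is NP-complete (Halpern, 2015).

Reyd, Diaconescu and Dessalles (2026) proposed to search for the full set of HP-causes with an oracle that evaluates interventions. Their Iterative Sub-Instance algorithm (ISI) splits this search along the causal graph. It is very effective on some graphs, and it degrades on wide layered graphs and on graphs with many reconvergent paths. Their work raises a question that concerns all algorithms: **for which causal graphs is the search for actual causes tractable?**

We show that the answer is given by the treewidth $w$ of the moral graph. Table 1 summarizes the results for models with $n$ variables and domains of size at most $d$.

| Task | Upper bound | Conditional lower bound |
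|---|---|---|
| Verify a cause | $d^{O(w)}n^{O(1)}$ | not polynomial on any enumerable class of unbounded width |
| Verify a cause, fixed large $d$ | $2^{O(w)}n^{O(1)}$ | $2^{w^{\Omega(1)}}$ on every graph |
| List all causes, fixed large $d$ | delay $2^{2^{O(w)}}n^{O(1)}$ | $2^{w^{\Omega(1)}}$ on every graph, doubly exponential in the worst case |

*Table 1: The cost of actual causation. The lower bounds for listing also apply to approximate algorithms.*

Our main contribution is the necessity of small treewidth. It does not follow from the corresponding theorem for constraint satisfaction, where every vertex can take a free value and every edge can carry a constraint. In a causal model, a variable takes a free value only through an intervention, which erases the information passing through that variable. A constraint matters only if its violation is transmitted to the outcome. These two needs conflict, and for Boolean models some graphs of very large treewidth are in fact easy. We prove that the conflict can always be resolved with domains of constant size.

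Our second contribution is an exact oracle algorithm, with a proof that its doubly exponential cost for listing is unavoidable. The algorithm combines known techniques. The novelty lies in the structure theorem and in the lower bounds.

## 2 Background

### 2.1 Structural Causal Models

A *causal graph* $G$ is a directed acyclic graph on a set $\mathcal V$ of $n\ge2$ variables, with a target $T$ that is reachable from every variable. A *source* is a vertex without parents.

A *model on $G$* gives each variable $X$ a finite domain and a mechanism $f_X:\mathrm{Dom}(\mathrm{Pa}(X))\to\mathrm{Dom}(X)$. The context is fixed and absorbed into the mechanisms. A mechanism may ignore some of its arguments. The mechanisms determine the actual values $v^*$. We assume $\mathrm{Dom}(T)=\{0,1\}$ and $v^*_T=1$.

An *intervention* $e$ replaces the mechanisms of some variables other than $T$ by constants. The *oracle* $\phi(e)$ is the resulting value of $T$. We write $\mathrm{Ctf}(e)$ for the set of variables to which $e$ assigns a non-actual value. The other variables assigned by $e$ form its witness.

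### 2.2 Actual Causation and the HP-Definition

We use the modified definition of Halpern (2015).

**Definition 1 (HP-cause).** A set $C\subseteq\mathcal V\setminus\{T\}$ is *canceling* if $\phi(e)=0$ for some $e$ with $\mathrm{Ctf}(e)\subseteq C$. An *HP-cause* is an inclusion-minimal canceling set. The set of HP-causes is denoted by $\mathcal C$.

> *Illustration.* Suzy and Billy both throw a rock at a bottle, so $ST=BT=1$. Their hits are $SH=ST$ and $BH=BT\wedge\neg SH$, and the bottle breaks when $T=SH\vee BH$ holds. The causes are $\{ST\}$ and $\{SH\}$, each with witness $\{BH\}$.

### 2.3 Tasks and Width

An algorithm receives $G$, the domains, $v^*$ and access to $\phi$. *Verification* asks whether a given set belongs to $\mathcal C$. *Full identification* asks for $\mathcal C$. Following Reyd et al. (2026), we score an approximate answer $\widehat{\mathcal C}$ by
$$\mathrm{DICE}=\frac{2|\widehat{\mathcal C}\cap\mathcal C|}{|\widehat{\mathcal C}|+|\mathcal C|},$$
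which is taken to be 1 when both sets are empty. All algorithms are deterministic.

The *moral graph* of $G$ is obtained by joining any two parents of a common child and forgetting directions. The *width* $w$ of $G$ is the treewidth of its moral graph.

## 3 Related Work

### 3.1 Exact HP-Cause Identification

Eiter and Lukasiewicz (2002) gave the first tractable cases, for an earlier version of the definition. They include trees of bounded in-degree and layered graphs with bounded layers, over bounded domains. Ibrahim, Rehwald and Pretschner (2019) verify causes with SAT solvers, and Caltais, Lopuhaä-Zwakenberg and Stoelinga (2026) study fault trees. Exact ISI and the TrAC algorithm of Woydt et al. (2026) return all causes of a general discrete model, at exponential cost in the worst case. To our knowledge, no earlier result shows that a condition on the causal graph is necessary for tractability.

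### 3.2 Treewidth as a Boundary

Grohe (2007) proved the structural dichotomy for constraint satisfaction of bounded arity. Our final reduction from Clique follows his plan. Related results for probabilistic inference are due to Chandrasekaran, Srebro and Harsha (2008) and to Kwisthout, Bodlaender and van der Gaag (2010). In these settings, constraints, potentials or evidence can be placed throughout the graph. Here only $T$ is tested.

Polynomial-delay enumeration at fixed treewidth and domain size is a general phenomenon (Bagan, 2006). Doubly exponential lower bounds are known for quantified decision problems (Fichte, Hecher and Pfandler, 2020). Our bound holds even when the algorithm is allowed time polynomial in the number of causes. It uses the idea of hiding satisfying assignments among extremal sets, which goes back to Lawler, Lenstra and Rinnooy Kan (1980).

### 3.3 Learning from Interventions

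The oracle $\phi$ is the *value injection query* of Angluin, Aspnes, Chen and Wu (2009). We borrow their method of reconstructing a circuit through experiments that distinguish the values of a gate.

## 4 Our Results

All proofs are in Appendix A.

### 4.1 Exact Identification on Narrow Graphs

The oracle does not determine the mechanisms. However, any mechanisms that produce the same oracle can be used to compute the causes. Our algorithm builds such mechanisms backward from $T$, and then works on a tree decomposition without further oracle calls.

**Theorem 1 (Exact identification).** *After at most $\sum_X(|\mathrm{Dom}(X)|-1)\,|\mathrm{Dom}(\mathrm{Pa}(X))|$ oracle calls and $d^{O(w)}n^{O(1)}$ time, one can:*

*(a) verify a cause, or find a smallest cause, in time $d^{O(w)}n^{O(1)}$;*

*(b) count the causes, and list them by increasing size, with time and delay $2^{d^{O(w)}}n^{O(1)}$.*

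### 4.2 The Structure of Wide Graphs

#### 4.2.1 Intuition

To make a graph hard, we want to store each unknown of a constraint problem in a connected set of variables. Interventions guess its value, and mechanisms copy it along edges and compare copies.

An undirected grid minor supplies connected sets, but their edges may change direction arbitrarily often. Each vertex with no parent in its set must make a guess. That vertex may also be the only route by which an earlier comparison reaches $T$, and then the guess hides the result of the comparison. We therefore need all guesses to be made at the sources of a subgraph in which every vertex still reaches $T$.

#### 4.2.2 Wires

**Definition 2 (Prunings and wires).** A *pruning* of $G$ is a subgraph $G'$ that contains $T$ and in which every vertex has a directed path to $T$. A *wire* of $G'$ is a non-empty set $A$ of vertices such that:

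1. $G'[A]$ is connected when directions are ignored;
2. every vertex of $A$ is a source of $G'$ or has a $G'$-parent in $A$.

Two wires *meet* if some vertex has a $G'$-parent in each.

**Theorem 2 (Wiring theorem).** *There is a constant $c_0$ such that, for all $q\ge2$, every causal graph of width at least $q^{c_0}$ has a pruning with a family of $q$ pairwise meeting wires in which each vertex lies in at most 16 wires.*

The proof first finds a pruning of large treewidth that carries a bounded flow created only at its sources. Gluing this pruning to its reverse gives an Eulerian digraph, whose strongly connected subgraphs project to wires.

**Theorem 3 (Simulation).** *There is a constant $c$ with the following property. Let $q\ge2$ and let $G$ have width at least $q^c$. There are a family $\mathcal C_0$ of singletons and a family $\mathcal C_1$ of $2^q$ larger sets such that, for every binary constraint problem $\Phi$ with $q$ unknowns over an alphabet $\Sigma$, some model on $G$ with $d\le2|\Sigma|^{16}+2$ has*
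$$\mathcal C=\begin{cases}\mathcal C_0\cup\mathcal C_1&\text{if }\Phi\text{ is satisfiable,}\\ \mathcal C_0&\text{otherwise.}\end{cases}$$
*Circuits for its mechanisms, and a member of $\mathcal C_1$, can be built in time polynomial in $n$ and $|\Sigma|$ from $\Phi$ and a string of length $n^{O(1)}$. This string is computable from $G$ and $q$ alone.*

### 4.3 The Dichotomy

**Theorem 4 (Dichotomy).** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. For a recursively enumerable class $\mathcal G$ of causal graphs, the following are equivalent.*

*(a) $\mathcal G$ has bounded width.*

*(b) Verification on $\mathcal G$ takes time polynomial in $n$ and $d$.*

*(c) Full identification on $\mathcal G$ takes time $F(G)\,d^{O(1)}$ for some computable $F$.*

Small domains and approximation do not remove the obstacle. To state this for individual graphs, we use a non-uniform hypothesis of exponential-time type.

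**(H)** For some $0<\varepsilon\le1$ and all large $q$, deciding 3-colorability of $q$-vertex graphs requires Boolean circuits of size at least $2^{q^\varepsilon}$.

**Theorem 5 (Every wide graph is hard).** *Assume (H). There are constants $d_0$ and $\gamma>0$ such that the following holds for every algorithm and all sufficiently large $w$. Let $G$ be any causal graph of width $w$ with $n\le2^{w^\gamma}$. Suppose that, for the models on $G$ with $d\le d_0$, the algorithm verifies causes, or lists them with $\mathrm{DICE}\ge2^{-w^\gamma}$. Then it takes more than $2^{w^\gamma}$ steps on some such model that has fewer than $n$ causes.*

Theorems 1 and 5 give a second dichotomy under (H). For any class of graphs and any fixed $d\ge d_0$, verification takes quasi-polynomial time if and only if the width is polylogarithmic in $n$.

These lower bounds also hold when the mechanisms are given as circuits, or as tables if the in-degree is bounded.

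### 4.4 The Price of Listing All Causes

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

**Theorem 6 (Listing is doubly exponential).** *Assume ETH. No algorithm lists causes with $\mathrm{DICE}\ge1/n$ in time $2^{2^{o(w)}}(n+|\mathcal C|)^{O(1)}$. This holds for Boolean models of in-degree at most 5 with known mechanisms.*

At logarithmic width, a smallest cause of a Boolean model can thus be found in polynomial time, while the set of causes cannot be approximated in output-polynomial time.

Finally, Theorem 5 cannot hold with $d_0=2$ for known mechanisms.

**Proposition 7 (A Boolean exception).** *There are causal graphs of in-degree 2 and width at least $\sqrt n-1$, with $n$ arbitrarily large, on which all causes of any Boolean model with known mechanisms can be listed in polynomial time.*

## 5 Discussion

### 5.1 Limitations

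The lower bounds concern the worst mechanisms on a graph, including mechanisms that ignore some parents. They leave room for heuristics that exploit the mechanisms of a particular system.

The constants are large: our proof gives $d_0=2\cdot3^{16}+2$. The brambles of congestion two of Campos, Lopes, Nogueira and Sau (2026) would replace the exponent 16 by 4.

The dichotomy does not cover the smallest-cause task, which is trivial on any graph where $T$ has a single parent. We also treat only deterministic models.

### 5.2 Future Work

For fixed $d\ge d_0$, listing has quasi-polynomial delay at width $O(\log\log n)$. Under (H), it is not output-quasi-polynomial on any class whose width is not polylogarithmic. We do not classify individual classes between these two scales. Proposition 7 also shows that Boolean models have their own boundary, which remains to be found.

## 6 Conclusion

Under standard assumptions, the causal graph alone guarantees efficient verification of actual causes exactly when its moral graph has bounded treewidth. On such graphs, an oracle for the outcome suffices for exact identification. On wide graphs, no decomposition strategy or search heuristic can guarantee both speed and a useful approximation of the set of causes.

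## A Proofs of Theorems

The central step is the flow lemma of Section A.3. Sections A.4 to A.6 derive the wiring theorem, the simulation and the dichotomy from it.

### A.1 Setting and Notation

For a digraph, $\mathrm{tw}$ denotes the treewidth of the underlying undirected graph.

The graph $W_K$ has *nodes* $(i,j)$ with $0\le i<K$ and $0\le j<2K$. Its edges are $(i,j)(i,j+1)$, and $(i,j)(i+1,j)$ when $i+j$ is even. Contracting all edges $(i,2j)(i,2j+1)$ gives the $K\times K$ grid. A *$K$-wall* is a subdivision of $W_K$. The paths that replace its edges are called *threads*.

We use four published results. Directed treewidth enters only through (F2) and (F3).

- **(F1)** There is $c_1$ such that every graph of treewidth at least $K^{c_1}$, with $K\ge2$, contains a $K$-wall (Chekuri and Chuzhoy, 2016).
- **(F2)** There is $c_2$ such that every digraph of directed treewidth at least $Q^{c_2}$, with $Q\ge2$, contains $Q$ strongly connected subgraphs with two properties. Any two share a vertex or are joined by arcs in both directions, and each vertex lies in at most 8 of them (Masařík et al., 2022, Theorem 1.2).
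- **(F3)** If $D$ has directed treewidth $t$, then for every vertex set $X$ there is a set $Z$ of at most $t+1$ vertices such that no strong component of $D-Z$ contains more than half of $X$. Otherwise the majority components would form a haven of order $t+2$, which Johnson et al. (2001) rule out.
- **(F4)** Suppose that for every vertex set $X$ of a graph, one can delete at most $r$ vertices so that no component contains more than three quarters of $X$. Then the treewidth is $O(r)$. Also, for a graph of treewidth $w$, a decomposition of width $O(w)$ can be computed in time $2^{O(w)}n^{O(1)}$. Both follow from the standard separator recursion (Robertson and Seymour, 1995).

Let $g$ be any family of mechanisms on $G$ with oracle $\phi$. A *world* is an assignment $v$ of all variables with $v_T=g_T(v_{\mathrm{Pa}(T)})=0$. A variable $X\ne T$ is *forced* in $v$ if
$$v_X\notin\{v^*_X,\ g_X(v_{\mathrm{Pa}(X)})\}.$$
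The next observation also underlies the encoding of Ibrahim et al. (2019).

**Lemma 8 (Local form).** *A set $C$ is canceling if and only if some world has all its forced variables in $C$.*

**Proof.** If $\phi(e)=0$, the outcome of $e$ under $g$ is a world whose forced variables lie in $\mathrm{Ctf}(e)$. Conversely, given a world $v$, let $e$ assign $v_X$ to each $X$ with $v_X\ne g_X(v_{\mathrm{Pa}(X)})$. The outcome of $e$ under $g$ is $v$, and $\mathrm{Ctf}(e)$ is the set of forced variables. ∎

### A.2 The Algorithm

**Proof of Theorem 1.** Compute a tree decomposition of the moral graph with width $O(w)$. Every variable shares a bag with all its parents.

*Reconstruction.* Let $X_1,\dots,X_n=T$ be a topological order. Read the table $g_n=f_T$ by intervening on the parents of $T$. We then define $g_{n-1},\dots,g_1$ in turn. The invariant is that the model $M_i$ with mechanisms $f_1,\dots,f_i,g_{i+1},\dots,g_n$ has oracle $\phi$.

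Fix $i<n$ and an assignment $p$ of $\mathrm{Pa}(X_i)$. A *test* is an intervention that assigns all of $X_1,\dots,X_{i-1}$, agrees with $p$, and leaves $X_i$ free. For a test $e$, let $h(e,a)$ be the value of $T$ that $g_{i+1},\dots,g_n$ compute under $e$ and $X_i\leftarrow a$. The invariant gives $\phi(e)=h(e,f_i(p))$. Call $a$ and $b$ *equivalent* if $h(e,a)=h(e,b)$ for all tests $e$.

Start with all values of $X_i$ as candidates. While two candidates $a,b$ remain, discard one as follows. If they are equivalent, discard either. Otherwise query a test that separates them, and discard the one that predicts the wrong answer. Some candidate equivalent to $f_i(p)$ always survives. Let $g_i(p)$ be the last candidate. This takes at most $|\mathrm{Dom}(X_i)|-1$ calls.

Consider any intervention that leaves $X_i$ free. It gives $X_1,\dots,X_{i-1}$ the same values in $M_i$ and $M_{i-1}$. Fixing these values changes neither outcome and produces a test for some $p$. The two models therefore agree on it. They also agree on interventions that assign $X_i$, so the invariant is preserved.

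A test separating $a$ from $b$ is obtained from two assignments $v,v'$ satisfying the following conditions, and every separating test gives such a pair:

- they agree with each other before $X_i$, agree with $p$, and give $X_i$ the values $a$ and $b$;
- at each later $Z\ne T$, either $v_Z=v'_Z$ or both follow $g_Z$;
- both follow $g_T$, and $v_T\ne v'_T$.

Each condition lies within a bag. Dynamic programming over pairs of values thus finds a separating test, or shows that none exists, in time $d^{O(w)}n^{O(1)}$.

*(a)* By Lemma 8, the same dynamic programming decides whether a set is canceling. Canceling sets are closed upward, so verification needs at most $n$ such decisions. The forced variables of a world with the fewest forced variables form a smallest cause.

*(b)* Root the decomposition and make it binary. Assign each variable to its own node, whose bag contains the variable and its parents. Copies of bags may be added for this purpose.

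Fix a set $C$ and a node $t$. Let $R_t$ be the set of assignments of the bag of $t$ that extend to the bags of its subtree so that each variable assigned in the subtree satisfies its condition. The condition for $T$ is $v_T=g_T(v_{\mathrm{Pa}(T)})=0$, and any other $X\notin C$ must not be forced. Define $R'_t$ in the same way, requiring also that some $X\in C$ assigned in the subtree is not forced. By Lemma 8, $C$ is a cause exactly when $R_t\ne\emptyset$ and $R'_t=\emptyset$ at the root.

The pair $(R_t,R'_t)$ has $2^{d^{O(w)}}$ possible values. It is determined by the pairs of the children and by whether the variable assigned to $t$ lies in $C$. We can therefore count, from the leaves up, the sets that give each pair. This remains possible when the size of $C$ and the membership of some variables are prescribed. To list the causes of each size, decide membership one variable at a time and enter only branches with a positive count. ∎

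### A.3 The Flow Lemma

For a weighting $m$ of the edges, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total weights entering and leaving $v$.

**Lemma 9 (Flow lemma).** *There is $c_3$ such that the following holds for $k\ge3$. If the underlying graph of a causal graph $G$ contains a $K$-wall with $K\ge c_3k^5$, then $G$ has a pruning $G'$ and a weighting $m:E(G')\to\{1,2,3\}$ such that:*

1. *$G'$ has out-degree at most 3, and $\mathrm{tw}(G')\ge(k-1)/2$;*
2. *$\mathrm{in}(v)\ge\mathrm{out}(v)$ at every vertex $v$ that is not a source of $G'$.*

**Proof.** Let $H$ be the wall, with its edges directed as in $G$. Form $G_1$ from $H$ by adding one outgoing edge for every vertex of $G$, other than $T$, that has none in $H$. A *fork* is a vertex with at least two outgoing edges in $G_1$. All these edges lie in $H$.

For each fork $s$, fix a maximal directed path $\Pi(s)$ of $G_1$ that ends at $s$ and contains no other fork. Let $\ell(s)$ be its first vertex, which may be $s$. By maximality, all $G_1$-parents of $\ell(s)$ are forks. The paths $\Pi(s)$ are pairwise disjoint, since a vertex that is not a fork has at most one outgoing edge.

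**Step 1: a sparse random wall.** Let $J$ be obtained from $W_k$ by repeatedly deleting vertices of degree at most one. Then $\mathrm{tw}(J)\ge k$. Let $L$ be a large constant multiple of $k^4$, and choose $c_3$ so that $K\ge8kL$.

We draw $J$ in the $K\times K$ grid. Place its vertex $(i,j)$ at
$$(4Li+L+\alpha,\ 4Lj+L+\beta).$$
Draw an edge $(i,j)(i,j+1)$ as three straight *segments*. The first follows the row of one end, the middle one follows column $4Lj+3L+\zeta$, and the last follows the row of the other end. The middle segment may be a single point. Draw vertical edges symmetrically. All offsets $\alpha,\beta,\zeta$, chosen separately for each vertex and edge, are independent and uniform in $\{1,\dots,L\}$.

Distinct edges of this drawing meet only at common ends. Lift it to $H$ by taking the threads of the grid edges used, together with each contracted thread both of whose ends are used. The result is a subdivision $H'$ of $J$. Its *branch vertices* are those of degree three. The *arms* of a branch vertex are the lifts of the three segments that start there, excluding the lifts of middle segments. Arms of different branch vertices are disjoint.

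**Step 2: types of branch vertices.** Let $b$ be a branch vertex. Up to translation and reflection, $b=(0,0)$ and its arms begin with the nodes
$$(0,\pm1),(0,\pm2),(0,\pm3)\qquad\text{and}\qquad(1,0),(1,\eta),(2,\eta),(2,0),$$
where $\eta\in\{-1,1\}$. We may *divert* an arm by replacing $(0,\pm2)$ with $(-1,\pm1),(-1,\pm2),(-1,\pm3)$, or by replacing $\eta$ with $-\eta$. Hence, at a node $b'$ next to $b$, we can choose through which of the two remaining threads the arm continues.

If at least two edges of $H$ enter $b$, call $b$ *balanced*. Otherwise walk backward from $b$ along entering edges of $H$, until there is none or the next node $b'$ is reached. There are three cases.

- The walk stops before the next node. Let $s$ be its last vertex, with $s=b$ if no edge of $H$ enters $b$.
- The walk reaches $b'$, and a second edge of $H$ leaves $b'$. Let $s=b'$, and divert the arm if needed so that it uses this edge.
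- The walk reaches $b'$, and both remaining edges of $H$ enter $b'$. Let $x$ be the parent of $b'$ on the thread that $H'$ does not use.

In the first two cases, $b$ is *rooted at $s$*. Then $s$ is a fork and no edge of $H'$ enters it. In the third case, $b$ is *supplied by $x$*. The coordinates above show that $x\notin H'$. From now on, $H'$ and the lifts include the diversions. The type of $b$, its root and its diversion depend only on the position of $b$ in the drawing.

We claim that the offsets can be chosen so that, for every branch vertex $b$ rooted at $s$:

- **(E1)** if $\ell(s)\in H'$, then $\ell(s)$ lies on an arm of $b$;
- **(E2)** for every other root $\tilde s$, the vertices $\ell(s)$ and $\ell(\tilde s)$ have no common $G_1$-parent.

Condition on the position of $b$, which fixes $\ell(s)$. A segment that does not start at $b$ lies on a grid line whose index is still uniform among $L$ values. A fixed vertex can belong to its lift for only $O(1)$ of these values. There are $O(k^2)$ segments, so (E1) fails with probability $O(k^2/L)$.

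The parents of $\ell(s)$ are forks and $H$ has maximum degree three, so at most nine vertices share a parent with $\ell(s)$. Each lies on at most one path $\Pi(\tilde s)$, and each $\tilde s$ is the root for only $O(1)$ positions. So (E2) fails with probability $O(k^2/L^2)$. Over all $b$, the failure probability is $O(k^4/L)<1$. Fix offsets satisfying both conditions.

**Step 3: trimming.** Let $b$ be rooted at $s$, and let $O$ be the directed path from $s$ to $b$ in $H'$. Exactly three edges of $H'$ leave $O$, and none enters it. Call $b$ and $s$ *safe* if $\ell(s)=s$ or $\ell(s)\notin H'$.

Suppose they are not safe. Then $\ell=\ell(s)$ lies on an arm of $b$. It is a proper ancestor of $s$, so it is not on $O$. Let $P$ be the path from $O$ to $\ell$ along this arm. Its first edge leaves $O$.

Some interior vertex $s'$ of $P$ has both its edges of $P$ directed outward. Otherwise $P$ consists of a directed path from $O$ to a vertex $z$ and a directed path from $\ell$ to $z$, possibly with $z=\ell$. The latter path avoids $s$. Every directed path of $G_1$ from $\ell$ follows $\Pi(s)$ until it ends or reaches $s$, so $z\in\Pi(s)$. Then $z$ is both an ancestor and a proper descendant of $s$, which is impossible.

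Delete the edges and interior vertices of the part of $P$ between $O$ and $s'$. Do this for every unsafe root, and call the result $H''$. By (E1), these deletions occur on disjoint arms. A vertex of degree one in $H''$ is some $s'$ or some root, and its edge is outgoing. In particular:

$(*)$ Every vertex of $H''$ with no outgoing edge in $H''$ has at least two entering edges in $H''$.

**Step 4: the pruning.** Form $G'$ from $H''$ by adding one outgoing edge of $G_1$ for every vertex of $G$, other than $T$, that has none in $H''$.

- A vertex that is not a fork has only one choice.
- A supplier $x$ takes its edge to $b'$.
- Any other fork takes an edge that enters no $\ell(s)$ with $s$ safe. This is possible by (E2).

Every vertex other than $T$ has an outgoing edge, so $G'$ is a pruning. It has out-degree at most three and contains every path $\Pi(s)$.

If $s$ is safe, then $\ell(s)$ is a source of $G'$. Indeed, its $G_1$-parents are forks, no edge of $H''$ enters it, and it is not the vertex $b'$ of a supplied branch vertex.

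For each unsafe root $s$, add to $H''$ a new copy of the path $\Pi(s)$ between $\ell(s)$ and $s$. This reconnects the trimmed arm to $O$, so the resulting graph contains $J$ as a minor. It maps homomorphically to $G'$, with at most two preimages per vertex. Pulling back a tree decomposition gives $k+1\le2(\mathrm{tw}(G')+1)$.

**Step 5: the weights.** Start with weight 1 on the edges of $H''$ and weight 2 on the other edges of $G'$. Let $v$ be a vertex that is not a source of $G'$.

If $v$ has no outgoing edge in $H''$, then $\mathrm{out}(v)\le2$. Also $\mathrm{in}(v)\ge2$, by $(*)$ if $v\in H''$ and because its entering edges have weight 2 otherwise.

If $v$ has an outgoing edge in $H''$, then $\mathrm{out}(v)$ is its out-degree in $H''$. The inequality holds if its in-degree in $H''$ is at least as large. It also holds if that in-degree is zero and $\mathrm{out}(v)\le2$, because some edge of weight 2 enters $v$.

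The remaining vertices have in- and out-degrees $(1,2)$ or $(0,3)$ in $H''$. They are supplied or rooted branch vertices, and each lacks at most one unit. Adding 1 along a directed path moves one unit of surplus from its first vertex to its last and affects no other vertex. We do so as follows.

- If $b$ is supplied, add 1 along the thread from $b'$ to $b$. The vertex $b'$ has a surplus of at least 2, thanks to the edge from $x$.
- If $b$ is rooted at $s\ne b$ and still has two outgoing edges, add 1 along $O$. When $s$ is unsafe, this occurs only if the other outgoing edge of $s$ was trimmed. Then $\mathrm{out}(s)=2$, which any entering edge covers.
- If $s$ is safe, now $\mathrm{out}(s)=3$. Add 1 along $\Pi(s)$, which starts at a source. Either $s$ is that source, or the last edge of $\Pi(s)$ lies outside $H''$ and now has weight 3.

An unsafe root $s=b$ has only two outgoing edges and needs no repair. The inequality therefore holds at every vertex that is not a source. An edge of $H''$ receives at most two additions and any other edge at most one, so $m\le3$. ∎

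### A.4 The Wiring Theorem

The next lemma is due to Johnson et al. (2001). We include the short argument.

**Lemma 10.** *Let $D$ be a digraph, possibly with parallel arcs, in which each vertex has equal in- and out-degree, at most $\Lambda$. If $D$ has directed treewidth $t$, then $\mathrm{tw}(D)=O(\Lambda(t+1))$.*

**Proof.** Given $X$, take $Z$ from (F3) and order the strong components of $D-Z$ topologically. Let $U$ be the union of the shortest prefix that contains at least a quarter of $X$, or of all components if there is no such prefix. Both $U$ and its complement in $D-Z$ contain at most three quarters of $X$.

All arcs entering $U$ come from $Z$. Equally many arcs leave $U$, so at most $\Lambda|Z|$ do. Deleting $Z$ and the tails of these arcs separates what remains of $U$ from the other vertices. Apply (F4). ∎

**Proof of Theorem 2.** Suppose some vertex $z$ has at least $q$ parents. Keep $q$ of them, their edges to $z$, and a directed path from $z$ to $T$. The parents form $q$ singleton wires that meet at $z$.

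Otherwise all in-degrees are below $q$. Take a tree decomposition of the underlying graph, and add the parents of each vertex to every bag containing that vertex. This gives a decomposition of the moral graph, so $w+1\le q(\mathrm{tw}(G)+1)$. By (F1) and Lemma 9, we obtain $G'$ and $m$ with $\mathrm{tw}(G')$ at least any prescribed power of $q$, provided $c_0$ is large enough.

Build a digraph $D$ with two vertices $v^+,v^-$ for each vertex $v$ of $G'$, and the following arcs:

- for each edge $u\to v$, $m(uv)$ copies of $u^+\to v^+$ and $m(uv)$ copies of $v^-\to u^-$;
- for each source $v$, $\mathrm{out}(v)$ copies of $v^-\to v^+$;
- for each other vertex $v$, $\mathrm{in}(v)-\mathrm{out}(v)$ copies of $v^+\to v^-$.

At both $v^+$ and $v^-$, the in- and out-degree equal $\mathrm{out}(v)$ if $v$ is a source and $\mathrm{in}(v)$ otherwise. They are at most $\Lambda=9q$. Since $D$ contains a copy of $G'$, Lemma 10 shows that its directed treewidth also exceeds any prescribed power of $q$.

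Apply (F2) with $Q=8(\Lambda+1)+1\ge q$. None of the resulting subgraphs is a single vertex $y$. Otherwise each of them would contain $y$ or an out-neighbor of $y$, and there would be at most $8(\Lambda+1)$ of them.

For each such subgraph $B$, let $A$ be the set of $v$ with $v^+\in B$ or $v^-\in B$. Then $G'[A]$ is connected. Let $v\in A$ not be a source. If $v^+\in B$, then $B$ has an arc entering $v^+$, which comes from $u^+$ for a parent $u$ of $v$. If $v^-\in B$, then $B$ has an arc leaving $v^-$, which goes to $u^-$ for a parent $u$ of $v$. So $A$ is a wire. Each vertex lies in at most 16 of these wires.

Any two of them intersect or are joined by an edge. If they share a vertex other than $T$, they meet at a child of that vertex. If they share $T$, they meet at $T$. If an edge $u\to z$ goes from one to the other, then $z$ also has a parent in its own wire, so they meet at $z$. ∎

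### A.5 Simulation

**Proof of Theorem 3.** Apply Theorem 2 with $33q$ in place of $q$. Parents, sources and descendants now refer to the pruning $G'$. Variables outside $G'$ get a one-element domain and are ignored.

Every wire contains a source, so there are at least $2q$ sources. Choose $2q$ of them and call them *spare*. Call the other sources *mandatory*. At most $32q$ wires contain a spare source, so we can keep wires $A_1,\dots,A_q$ that contain none. Put $I(v)=\{i:v\in A_i\}$.

Fix a spanning tree of $G'$ directed toward $T$. Pair up the spare sources so that the total length of the tree paths joining the pairs is minimal. These paths are edge-disjoint, since two paths with a common edge could be re-paired more cheaply. Each consists of two directed paths that end at a common vertex, its *top*. The pruning, wires, tree and pairs form the string in the statement. They can be found by exhaustive search.

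*The model.* Call a vertex of $G'$ *inner* if it is neither a source nor $T$.

- A spare source holds a *token* in $\{0,1\}$, with actual value 0.
- A mandatory source $v$ has domain $\{\bot\}\cup\Sigma^{I(v)}$, with actual value $\bot$.
- An inner vertex $v$ has domain $\{\bot,\top\}\cup(\Sigma^{I(v)}\times\{0,1\})$. An ordinary value consists of one symbol for each index in $I(v)$, and a token.

An inner vertex $v$ outputs $\top$ if some parent is $\top$. Otherwise it outputs $\bot$ in each of these cases:

1. some parent is $\bot$;
2. two symbols held by its parents have the same index and differ;
3. two symbols held by its parents have indices $i\ne j$ and violate the constraint of $\Phi$ on $i,j$;
4. $v$ is the top of a pair, and both its predecessors on the path of that pair hold token 0.

In all other cases, $v$ copies from its parents the symbols with indices in $I(v)$. This is possible by the definition of a wire. If the tree edge leaving $v$ lies on the path of a pair, $v$ copies the token of its predecessor on that path. Otherwise its token is 0. The target applies the same rules, and $T=1$ exactly when they produce $\bot$.

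Call a vertex *guarded* if it is a mandatory source, a top, or a descendant of one of these. All vertices of $A_1,\dots,A_q$ are guarded. Every guarded vertex other than $T$ has actual value $\bot$, and $v^*_T=1$. No actual value is $\top$ or has token 1.

*The causes.* Setting one inner vertex to $\top$ cancels $T$. The empty set is never canceling, so each inner vertex is a singleton cause. Let $\mathcal C_0$ be the family of these singletons. Every other cause consists of sources. Let $\mathcal C_1$ be the family of the $2^q$ sets made of all mandatory sources and one source from each pair.

If $\Phi$ has a solution, every set in $\mathcal C_1$ is canceling. Give each mandatory source the symbols of the solution, and give the chosen spare sources token 1. Then none of the four cases occurs anywhere.

Conversely, take a world in which only sources are forced. By induction along a topological order, no value is $\top$. Suppose a guarded vertex is $\bot$. Then any inner child is $\bot$ too, because both its actual value and its mechanism give $\bot$. Following a path to $T$ gives $T=1$, a contradiction.

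So no guarded vertex is $\bot$. All mandatory sources are therefore forced, and every other guarded vertex follows its mechanism and avoids the four cases. The symbol of index $i$ is then the same at both ends of each edge inside $A_i$, so it is constant on $A_i$. Any two wires meet at a guarded vertex, so by case 3 these symbols solve $\Phi$.

By case 4, each pair has a token 1 at a predecessor of its top. A token 1 is never actual, so it was copied along the path from a spare source of that pair, and this source is forced. The forced set thus contains a member of $\mathcal C_1$. Lemma 8 completes the proof. ∎

### A.6 The Dichotomy

**Proof of Theorem 4.** Theorem 1 gives (a)⇒(b). Verifying all $2^{n-1}$ sets gives (b)⇒(c).

Suppose (c) holds and the width is unbounded. Given an instance of $q$-Clique on $N$ vertices, enumerate $\mathcal G$ until a graph $G$ of width at least $q^c$ appears, and compute the string of Theorem 3. This takes time bounded by a computable function of $q$.

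Clique is a binary constraint problem with $q$ unknowns and $|\Sigma|=N$. Build the model of Theorem 3, and run the algorithm of (c) while simulating its oracle. A clique exists exactly when some cause is not a singleton. The total time is $F'(q)N^{O(1)}$ for a computable $F'$, so $\mathrm{FPT}=\mathrm W[1]$. ∎

**Proof of Theorem 5.** Put
$$d_0=2\cdot3^{16}+2,\qquad\gamma=\frac{\varepsilon}{2c},\qquad q=\lfloor w^{1/c}\rfloor,\qquad\tau=2^{w^\gamma}.$$
Suppose the algorithm halts within $\tau$ steps on every model on $G$ with $d\le d_0$ and fewer than $n$ causes.

Given a graph on $q$ vertices, encode its 3-colorability by Theorem 3 and run the algorithm for $\tau$ steps. A verifier is run on a member of $\mathcal C_1$. If the graph is not colorable, then $|\mathcal C|=|\mathcal C_0|<n$, so the algorithm halts. Failure to halt therefore proves colorability.

If a verifier halts, its answer decides colorability. If a listing algorithm halts, it has printed at most $\tau$ sets. For a colorable graph this would give
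$$\mathrm{DICE}\le2\tau/2^q<2^{-w^\gamma}$$
when $w$ is large. So in that case the graph is not colorable.

Hard-wiring $G$ and the string of Theorem 3 gives a circuit for 3-colorability of size $(n\tau)^{O(1)}=2^{O(w^\gamma)}$. For large $w$ this is below $2^{q^\varepsilon}$, contradicting (H). ∎

### A.7 The Price of Listing

**Proof of Theorem 6.** Take a 3-CNF formula and double its number of variables by adding unused ones. It now has variables $x_1,\dots,x_N$, with $N>3$, and clauses $\Gamma_1,\dots,\Gamma_M$, with $1\le M=O(N^3)$. It has either no solution or at least $2^{N/2}$. Put $k=\lceil\log_2(M+1)\rceil$.

*A clause selector.* Introduce a source $S$ and a source $a_\lambda$ for each literal $\lambda$, all with actual value 0. For $1\le t\le k$, add $y_t=S$ and $\bar y_t=S\wedge\neg y_t$. For $0\le j<2^k$, let $E_j$ be the disjunction of the $y_t$ for which bit $t$ of $j$ is 0 and the $\bar y_t$ for which it is 1. Define
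$$F_i=(E_0\vee a_{x_i}\vee a_{\neg x_i})\wedge\bigwedge_{\lambda\in\{x_i,\neg x_i\}}\ \bigwedge_{j:\,\neg\lambda\in\Gamma_j}(E_j\vee a_\lambda),$$
$$F=S\wedge\bigwedge_{M<j<2^k}E_j\wedge\bigwedge_{i=1}^NF_i.$$
Realize $F$ as a tree of binary AND and OR gates, with a new copy of $E_j$ for each occurrence. All actual values are 0.

The gate tree gives a tree decomposition of the moral graph with width $2k+O(1)$. The bag of a gate contains the gate, its inputs, $S$ and all $y_t,\bar y_t$. For gates of $F_i$ it also contains $a_{x_i}$ and $a_{\neg x_i}$.

*Alarms.* Root this decomposition at a bag containing $F$ and make it binary. Assign each non-source $Z$ to its own node, whose bag contains $Z$ and its parents. Add a variable $o_\nu$ for each node $\nu$. It is the disjunction of the variables of the children of $\nu$ and, if some $Z$ is assigned to $\nu$, of $Z\wedge\neg f_Z(\mathrm{Pa}(Z))$. Set $T=\neg(F\vee o_{\mathrm{root}})$. The in-degree is at most 5, the width grows by a constant, and $n=N^{O(1)}$.

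Setting any variable other than $S$, the $a_\lambda$ and $T$ to 1 raises an alarm. Each of these variables is therefore a singleton cause.

*The other causes.* Take a world in which only $S$ and the $a_\lambda$ may be forced. Every other variable is at most the value of its mechanism, so no alarm is raised and $F=1$. Let $j$ be the number encoded by $y_1,\dots,y_k$. Every copy of $E_j$ is then 0. Hence $S=1$, $j\le M$, and one of the following holds:

- $j=0$, and for each $i$ one of $a_{x_i},a_{\neg x_i}$ is 1;
- $j\ge1$, and $a_\lambda=1$ whenever $\neg\lambda\in\Gamma_j$.

Conversely, each of these patterns cancels $T$ when $S=1$ and the witness holds at 0 the $y_t$ for which bit $t$ of $j$ is 0.

The remaining causes are thus the minimal sets among those made of $S$ and a negated clause, and those made of $S$ and a full assignment. A full assignment is minimal exactly when it contains no negated clause, that is, when it is a solution. So $|\mathcal C|\le n+M$ if the formula is unsatisfiable, and $|\mathcal C|\ge2^{N/2}$ otherwise.

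Since $w=O(\log N)$, the supposed algorithm halts within $2^{\sqrt N}$ steps on all large unsatisfiable instances. It cannot do so on large satisfiable instances, because its DICE score would be at most $2\cdot2^{\sqrt N}/2^{N/2}<1/n$. Running it for $2^{\sqrt N}$ steps decides 3-SAT, contradicting ETH. ∎

### A.8 The Boolean Exception

**Proof of Proposition 7.** Take $h\ge2$ sources and a directed path $Q_1\to\dots\to Q_r=T$ with $r=h(h-1)$. Give each $Q_i$ one source as an additional parent, so that each pair of sources is read by its own pair $Q_{2t-1},Q_{2t}$. The graph has $h^2$ vertices and contains a subdivision of $K_h$, so its width is at least $h-1$.

Call a variable *active* if it differs from its actual value. In a world, let $j<r$ be the largest index for which $Q_j$ is inactive or forced, with $j=0$ if there is none. All later $Q_i$ are active and follow their mechanisms. Given $j$ and the value of $Q_j$, each of these requirements is a condition on a single source.

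For each such choice with consistent conditions, form the set of sources that the conditions require to be active, and add $Q_j$ if it is active. The forced variables of every world contain one of these at most $2r$ sets.

Each of these sets is also canceling. Make its members and $Q_{j+1},\dots,Q_r$ active, and leave every other variable at its actual value. This is a world whose forced variables lie in the set. By Lemma 8, the causes are the minimal members of this family, which can be computed in polynomial time. ∎
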